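# Better Agents Can Make Truth Learning in a Social Network Impossible

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a directed network guess a binary ground truth one at a time, each using a noisy private signal and the earlier guesses of her in-neighbors. Úradník, Wang and Gao showed that maximizing the expected fraction of correct guesses over all orderings is NP-hard, both for Bayesian agents and for majority voters. We ask whether this maximum improves when the agents do, and show that it need not. There are networks of in-degree two in which majority voters learn the truth, while Bayesian agents, under every ordering, do no better than three unanimous signals. More accurate signals can be harmful as well. Given two sets $A$ and $B$ of signal accuracies at positive distance, we construct networks in which Bayesian agents learn at every accuracy in $A$ and fail under every ordering at every accuracy in $B$. Neither effect occurs on forests.

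## 1 Introduction

A group that decides in sequence can waste most of what its members know. A few early mistakes may persuade everyone else to disregard their own evidence, even when all of them reason correctly [3, 5]. One remedy is to improve the individuals, by giving them better measurements or teaching them to weigh evidence properly. Another is to choose carefully who speaks when.

The first remedy can backfire on its own, since a persuasive early speaker may silence those who follow. A planner who also controls the ordering seems well placed to repair this. She can make agents speak before they have heard anyone, and postpone those whose influence is harmful. This paper asks whether such a planner always benefits from better agents.

**Our Model.** We use the model of Úradník, Wang and Gao [16] with a uniform prior. Each vertex of a directed graph receives a signal that equals the ground truth with probability $p$, and sees the predictions of her earlier in-neighbors. She then applies either Bayesian inference or majority vote. The *optimal learning rate* is the expected fraction of correct predictions under the best ordering. As in Lu, Chong, Lu and Gao [12], a sequence of graphs *learns* if this rate tends to 1. The paper [16] studies the complexity of the optimum for each rule. Here we fix the graph, change the rule or $p$, and let the planner reoptimize.

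**Our Results.** Each kind of improvement can destroy learning.

*Rationality.* There are networks of in-degree two in which majority voters learn at every $p$, while no ordering gives any Bayesian agent accuracy above $p^3/(p^3+(1-p)^3)$ (Theorem 4.1). At $p=0.51$, making the agents rational lowers the optimal rate from $1-o(1)$ to less than $0.53$. As $p\to\frac12$, the loss approaches $\frac12$, the largest possible.

*Accuracy.* For any $A,B\subseteq(\frac12,1)$ at positive distance, there are networks in which one ordering makes Bayesian agents learn throughout $A$, and no ordering does so at any point of $B$ (Theorem 3.1). For example, learning can be possible for all $p\le0.6$ and impossible for all $p\ge0.61$. We can also arrange that majority voters on the same networks learn at every $p$, or at none (Corollary 4.4).

The difficulty is that failure must hold for *every* ordering. A planner who finds a large star or a deep binary tree with access to the rest of the network can use it to learn at all $p$ [12]. Our graphs must therefore offer no such structure and still learn by some other means. We give a mechanism by which Bayesian agents learn while only six past predictions need to be remembered at any time. We then show how to disable it at chosen values of $p$, beyond repair by reordering.

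**Related Literature.** The sufficient conditions for learning in [12] concern the graph alone and hold at every $p$. Random orderings are studied in [1, 2, 9]. Failure in that setting does not imply failure in ours: graphs of bounded average degree never learn in random order, but some of them learn in a chosen order [12].

For a fixed order, better information is known to have side effects. Less observation noise can lower welfare [11], and a Blackwell-better signal need not benefit every agent [13]. The closest result is due to Sugano [15]. He constructs ordered networks in which the error of the $n$th agent tends to zero, and shows that every such network loses this property for some highly accurate signal. His argument fixes the order, uses signals with asymmetric errors, and relies on a criterion that allows only finitely many agents to act alone. Our signals are symmetric, the planner chooses the order, and she may sacrifice any vanishing fraction of the agents.

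Departures from rationality can help a group by releasing information [4]. When everyone observes her $K\ge2$ immediate predecessors, specially designed rules learn and rational agents do not [8]. Theorem 4.1 obtains such a separation with plain majority vote, and against all orderings.

Several ideas in the proofs come from earlier work. Waiting for rare, decisive runs of evidence is the method of Cover [7] and Hellman and Cover [10]. Lemma 3.8 is a version of the two-state memory bound of [10], and reflects the distinction between bounded and unbounded beliefs [14]. Chen [6] builds a learning network of bounded in-degree, in which disagreement between two agents also serves as a message to later ones. We prove all the statements that we use.

## 2 Problem Statement

Let $G$ be a directed graph with $|G|$ vertices, called agents. The ground truth $\theta$ is uniform on $\{0,1\}$. Given $\theta$, the agents receive independent signals, each equal to $\theta$ with probability $p\in(\frac12,1)$. They announce binary actions in the order $\sigma$. Agent $v$ *observes* $u$ if $uv$ is an edge and $u$ precedes $v$. Everyone knows $G$, $p$ and $\sigma$.

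We consider the two rules of [16].

- Under the *Bayesian rule* $\mu^B$, an agent announces the more likely state given her signal and observations. At a tie she announces the outcome of her own fair coin.
- Under the *majority rule* $\mu^M$, she announces the majority of her signal and observations. At a tie she announces her signal.

**Definition 2.1 (Learning rates).** The learning rate $\mathcal L(G,p,\sigma,\mu)$ is the expected fraction of agents who announce $\theta$. The optimal learning rate is $\mathcal L^*(G,p,\mu)=\max_\sigma\mathcal L(G,p,\sigma,\mu)$. A sequence $(G_n)$ with $|G_n|\to\infty$ *learns at $p$ under $\mu$* if $\mathcal L^*(G_n,p,\mu)\to1$.

**Definition 2.2 (Width).** The *width* of an ordering is the largest number of agents who, at some moment, have already announced and are still to be observed by someone.

Our question is whether learning survives an increase of $p$, or the replacement of $\mu^M$ by $\mu^B$. Sections 3 and 4 show that it need not. Section 5 gives cases in which it does.

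## 3 Proof of Non-monotonicity for the Bayesian Model

All agents in this section are Bayesian.

**Theorem 3.1.** *Let $A,B\subseteq(\frac12,1)$, with $A$ nonempty. Suppose that $|a-b|\ge d_0>0$ for all $a\in A$ and $b\in B$. There are directed graphs $G_n$ with $|G_n|\ge n$, and orderings $\sigma_n$ of bounded width, such that:*

1. *$\mathcal L(G_n,p,\sigma_n,\mu^B)\ge1-\frac2n$ for all $p\in A\cap[\frac12+\frac1n,\,1-\frac1n]$;*
2. *$\sup_n\mathcal L^*(G_n,p,\mu^B)<1$ for all $p\in B$.*

*If $B$ is empty, width 6 suffices.*

### 3.1 Proof Idea

We distinguish how often a tuple of actions misleads from how convincing it can ever be. Our *generator* misleads with probability bounded away from zero under every ordering. Under one ordering, however, it occasionally raises an alarm that is almost conclusive. A long path of agents, each reading her own generator, learns by repeating the latest alarm.

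Between each generator and the path we insert a *filter* with $k$ stages. Each stage has a reference agent and a second agent, who passes on an alarm by contradicting the reference. This is convincing only if nothing else makes her contradict it. Each reference must therefore outweigh the previous reference together with one private signal. Under any ordering that passes alarms, the last reference is then worth more than $k$ signals.

We cap the worth of that reference at $1+mf(p)$ signals, where $f(p)$ is the worth of a three-vertex gadget. One such gadget has increasing $f$, and another has decreasing $f$. Two filters thus select an interval of accuracies.

### 3.2 Graph Construction & Notation

**Definition 3.2 (Gadget).** A *gadget* is a directed graph with a tuple of *outputs* and a distinguished *standard ordering*. In a disjoint union of gadgets, we concatenate the outputs and the standard orderings. We write $mM$ for the union of $m$ copies of $M$.

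When a gadget is placed in a larger graph, no edge will enter it. Its actions then depend only on its own signals, coins and induced ordering. In particular, disjoint gadgets are independent given $\theta$.

We use three small gadgets. Each has one output, which is last in the standard ordering.

- $\mathsf I$ is a single agent.
- $\mathsf V$ consists of two nonadjacent agents, each with an edge to the output.
- $\mathsf K$ is a triangle with all six edges. This is the Bayesian clause gadget of [16].

**Definition 3.3 (Accumulator).** The gadget $\operatorname{Acc}(M,N)$ consists of a path $y_1\to\dots\to y_N$, disjoint copies $M_1,\dots,M_N$ of $M$, and edges from all outputs of $M_t$ to $y_t$. Its output is $y_N$. Its standard ordering is $M_1,y_1,M_2,y_2,\dots$

**Definition 3.4 (Generator).** The generator with parameters $N,J,T\ge1$ has the following parts, where $\tau=2T+3$:

1. two copies of $\operatorname{Acc}(3\mathsf I,N)$, with outputs $x_1$ and $x_2$;
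2. agents $x_3,\dots,x_\tau$, with edges $x_{t-2}\to x_t$ and $x_{t-1}\to x_t$;
3. an agent $z$ with no in-neighbors;
4. for each $4\le t\le\tau$, a directed path from $z$ to $x_t$ through $J$ new agents, the last of whom is called $u_t$.

The outputs are $(x_{\tau-1},x_\tau,z)$. The standard ordering takes the two accumulators, then $z$ and $x_3$, and then the paths one at a time, each followed by its endpoint $x_t$.

**Definition 3.5 (Filter).** Fix positive integers $C,m,k$ with $k\ge2$, and $H\in\{\mathsf V,\mathsf K\}$. A *filter* on a gadget $M$ with output tuple $Y_0$ adds $k$ stages, with lengths $N_1,\dots,N_k$. Stage $i$ contains:

1. an accumulator with output $w_i$, equal to $\operatorname{Acc}((C+i)\mathsf I,N_i)$ if $i<k$ and to $\operatorname{Acc}(mH,N_k)$ if $i=k$;
2. an agent $o_i$, whose in-neighbors are $w_i$ and the members of $Y_{i-1}$.

Here $Y_i=(w_i,o_i)$, and the output tuple is $Y_k$. The standard ordering takes $M$ and then the stages, with $o_i$ last in stage $i$.

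**Measuring information.** Put $\lambda=\log\frac p{1-p}$, and identify each agent with her action. For a tuple $Y$ of actions, signals and coins, define
$$
\ell(y)=\log\frac{\Pr[Y=y\mid\theta=1]}{\Pr[Y=y\mid\theta=0]},\qquad
R(Y)=\max_y|\ell(y)|,\qquad
\operatorname{err}(Y)=\frac12\sum_y\min_{j\in\{0,1\}}\Pr[Y=y\mid\theta=j],
$$
where $y$ ranges over values of positive probability. These are the *log odds*, the *reach*, and the error of the best guess of $\theta$ from $Y$. All are finite, since every configuration of signals and coins is possible in both states.

Complementing $\theta$ and all signals and coins complements every action. We call this fact *symmetry*. It gives $\ell(\bar y)=-\ell(y)$, and shows that the set of agents who are right is independent of $\theta$. For a single agent, $\operatorname{err}(v)=\Pr[v\ne\theta]$, and her *strength* is
$$S(v)=R(v)=\log\frac{1-\operatorname{err}(v)}{\operatorname{err}(v)}.$$

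### 3.3 Gadget Learning Rates

**Lemma 3.6 (Basic facts).** *The following hold under every ordering.*

(a) *$S(v)\ge\lambda$, and $S(v)\ge S(u)$ if $v$ observes $u$.*

(b) *Applying a function to a tuple cannot increase its reach or decrease its error. If $Y$ and $Z$ are independent given $\theta$, then $R(Y,Z)=R(Y)+R(Z)$ and $\operatorname{err}(Y,Z)\ge2\operatorname{err}(Y)\operatorname{err}(Z)$.*

(c) *Any two agents are both right with probability at least $2p-1$. If both have strength at least $S>0$, then $\Pr[\text{both right}]\ge e^S\Pr[\text{both wrong}]$.*

(d) *An agent who observes exactly one action, of strength $\lambda$, behaves as if she chose uniformly at random between that action and her signal. Her strength is $\lambda$.*

*Proof.* For (a), the agent could copy any one input.

For (b), merging values averages their likelihood ratios and cannot improve the best guess. Log odds of independent tuples add, and $\min(ab,a'b')\ge\min(a,a')\min(b,b')$.

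For (c), the two probabilities have difference $1-\operatorname{err}(u)-\operatorname{err}(v)$, which is at least $2p-1$ and at least $\frac{e^S-1}{e^S+1}$. Their sum is at most 1, which gives the ratio bound.

In (d), the agent faces a tie exactly when her two inputs differ. ∎

**Lemma 3.7 (Small gadgets).** *For $H\in\{\mathsf I,\mathsf V,\mathsf K\}$, the standard ordering maximizes the strength of the output. Write this strength as $f_H(p)\lambda$. Then $f_{\mathsf I}=1$, and $f_{\mathsf V},f_{\mathsf K}$ are continuous with values in $(1,2)$. Moreover, $f_{\mathsf V}$ is strictly increasing and $f_{\mathsf K}$ is strictly decreasing.*

The calculation is in Appendix A. Next we show that an accumulator converts reach into strength.

**Lemma 3.8 (Accumulator).** *Let $\varepsilon_t=\operatorname{err}(y_t)$ in $\operatorname{Acc}(M,N)$. For $R\ge0$, put $\varepsilon^*=1/(1+e^{R+\lambda})$.*

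(a) *If the output tuple of every $M_t$ has reach at most $R$ under a given ordering, then $S(y_N)\le R+\lambda$ under that ordering.*

(b) *If the output tuple of $M$ has reach exactly $R$ under the standard ordering, then under the standard ordering*
$$0\le\varepsilon_N-\varepsilon^*\le(1-\pi)^{N-1},\qquad\text{where }\pi=\left(\tfrac{1-p}2\right)^{|M|+1}.$$

(c) *If $M=m\mathsf I$, then under the standard ordering $S(y_N)$ is continuous in $p$ and strictly less than $(m+1)\lambda$.*

*Proof.* Let $Z$ consist of the signal of $y_t$ and the outputs of $M_t$ that she observes. It has reach at most $R+\lambda$ and is independent of $y_{t-1}$ given $\theta$.

(a) If $y_t$ observes no predecessor on the path, then $\varepsilon_t\ge\varepsilon^*$ by Lemma 3.6(b). Otherwise, let $\phi(Z)$ be the probability that she announces 1 when $y_{t-1}=0$. Put $\alpha=\mathbb E[\phi(Z)\mid\theta=1]$ and $\beta=\mathbb E[\phi(Z)\mid\theta=0]$. By symmetry,
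$$\varepsilon_t=\varepsilon_{t-1}(1-\alpha)+(1-\varepsilon_{t-1})\beta.$$
The bound on the reach gives $\varepsilon^*\alpha\le(1-\varepsilon^*)\beta$, so
$$\varepsilon_t-\varepsilon^*\ge(1-\alpha-\beta)(\varepsilon_{t-1}-\varepsilon^*).\tag{1}$$
Since $\phi(Z)>0$ requires $\ell(Z)>0$, we have $\alpha+\beta=\mathbb E[\phi(Z)+\phi(\bar Z)\mid\theta=1]\le1$. Induction gives $\varepsilon_t\ge\varepsilon^*$.

(b) Fix a value of $Z$ with log odds $R+\lambda$. Agent $y_t$ could follow $Z$ when it takes this value or its complement, and otherwise copy $y_{t-1}$. The first case has probability at least $\pi$ and conditional error $\varepsilon^*$. Hence $\varepsilon_t-\varepsilon^*\le(1-\pi)(\varepsilon_{t-1}-\varepsilon^*)$.

(c) Now $Z$ consists of $m+1$ independent signals, so $|\ell(Z)|\le\lambda$ with positive probability. This gives $\varepsilon_1>\varepsilon^*$ for $R=m\lambda$. On the same event $\phi(Z)+\phi(\bar Z)\le\frac12$, because $S(y_{t-1})\ge\lambda$. Thus $\alpha+\beta<1$, and (1) preserves the strict inequality. Finally, $\varepsilon_t=\operatorname{err}(y_{t-1},Z)$ is a continuous function of $\varepsilon_{t-1}$ and $p$. ∎

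For a small gadget $H$, call $(1+mf_H(p))\lambda$ the *capacity* of $\operatorname{Acc}(mH,N)$. No ordering gives the output a strength above the capacity. Under the standard ordering, its strength tends to the capacity as $N\to\infty$, uniformly on compact subsets of $(\frac12,1)$.

**Definition 3.9.** Let $\mathcal M$ be a family of gadgets, and let $Y$ denote the output tuple of a member.

1. $\mathcal M$ is *tame at $p$* if $\operatorname{err}(Y)$ is bounded away from zero over all members and all orderings.
2. $\mathcal M$ is *mute at $p$* if $R(Y)$ is bounded over all members and all orderings.
3. $\mathcal M$ *rings on $P\subseteq(\frac12,1)$ at level $C$* if, for every compact $Q\subseteq P$ and every $\delta>0$, some member has the following property under its standard ordering. At each $p\in Q$, the event $|\ell(Y)|>C\lambda$ has probability in $(0,\delta]$, and on this event $|\ell(Y)|\ge1/\delta$. We call this event the *alarm*.

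**Lemma 3.10 (Generator).** *The family of all generators is tame at every $p$, and rings on $(\frac12,1)$ at level 10.*

*Proof Idea.* Under the standard ordering, agreement between consecutive agents $x_t$ persists forever. Disagreement survives only while their inputs alternate. Each $u_t$ is a faint echo of $z$, and is closer to a fair coin when $z$ is wrong. A long alternation is therefore overwhelming evidence that $z$ is wrong. The agents $x_t$ cannot exploit this, because they do not know what $z$ said, so they keep responding to their inputs. An observer who sees both the final disagreement and $z$ is almost sure of $\theta$. The full proof, including tameness, is in Appendix B.

### 3.4 Arbitrary Orderings & Restrictions on p

**Lemma 3.11 (Filter).** *Let $\mathcal M$ be tame at every $p$ and ring on $P$ at an integer level $C\ge1$. Let $H\in\{\mathsf V,\mathsf K\}$ and $1\le t_0<t_1$. Choose integers*
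$$m\ge\frac{C+2}{t_1-t_0},\qquad k=\lceil mt_0\rceil+1.$$
*Let $\mathcal M'$ consist of all filters with these parameters on members of $\mathcal M$, with arbitrary lengths $N_i$. Then:*

(a) *$\mathcal M'$ is tame at every $p$, and mute wherever $\mathcal M$ is mute;*

(b) *$\mathcal M'$ is mute at every $p$ with $f_H(p)\le t_0$;*

(c) *$\mathcal M'$ rings on $\{p\in P:f_H(p)\ge t_1\}$ at level $2m+2$.*

*Proof.* Write $W_i=S(w_i)$. The parameters satisfy
$$1+mt_0\le k,\qquad 1+mt_1\ge C+k+1.\tag{2}$$

(a) Each $Y_i$ is a function of $Y_0$, the actions $w_1,\dots,w_k$, and the signals and coins of $o_1,\dots,o_k$. These are independent given $\theta$. Each $W_i$ is at most its capacity, which does not depend on $N_i$. Both claims now follow from Lemma 3.6(b). The same argument gives $\varepsilon=\varepsilon(p)>0$ such that every $w_i$ and $o_i$ has error at least $\varepsilon$, for all members and orderings.

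(b) Fix a member and an ordering. It suffices to bound $R(Y_i)$ for some $i\ge1$ by a constant independent of both. Indeed, each later stage adds at most its capacity plus $\lambda$ to the reach.

*Case 1: some $o_i$ does not observe $w_i$.* The two are independent given $\theta$, so $R(Y_i)\le2\log(1/\varepsilon)$.

*Case 2: some $o_i$ with $i\ge2$ misses a member of $Y_{i-1}$.* Then $Y_i$ is a function of $w_i$, at most one member of $Y_{i-1}$, one signal and one coin. So $R(Y_i)\le2\log(1/\varepsilon)+\lambda$.

*Case 3: neither of the above.* We have $W_1\ge\lambda$, and $W_k\le k\lambda$ by (2). Hence some $i\ge2$ satisfies
$$W_i\le W_{i-1}+\lambda.\tag{3}$$

For every $j$, the action $w_j$ is independent of the other inputs of $o_j$ given $\theta$. Its log odds simply add to theirs, so $o_j$ is nondecreasing in $w_j$ when those inputs and her coin are fixed. It follows that
$$\Pr[w_j,o_j\text{ both wrong}]\ge\varepsilon^2,\qquad\Pr[w_j,o_j\text{ both right}]\ge p^2.$$

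Consider the event that $w_i$ is right, while $w_{i-1}$, $o_{i-1}$, and the signal and coin of $o_i$ are all wrong. Its probability is at least $c=\varepsilon^2p(1-p)/2$. By Lemma 3.6(a,c), the agreement of $w_{i-1}$ and $o_{i-1}$ carries log odds at least $W_{i-1}$ toward their common action. By (3), the posterior of $o_i$ does not favor the truth, so she is wrong. Therefore
$$\Pr[w_i\text{ wrong},\,o_i\text{ right}]\ge\Pr[w_i\text{ right},\,o_i\text{ wrong}]\ge c,$$
where the first inequality holds because $\operatorname{err}(o_i)\le\operatorname{err}(w_i)$. All four values of $Y_i$ thus have probability at least $c$ in both states, and $R(Y_i)\le\log(1/c)$.

(c) Fix a compact $Q\subseteq\{p\in P:f_H(p)\ge t_1\}$, and use the standard ordering. By (2), stage $i$ has capacity at least $(C+i+1)\lambda$ on $Q$. Put $W_0=C\lambda$.

For $1\le i\le k$ and any lengths of the earlier stages, $W_{i-1}$ is continuous and strictly below $(C+i)\lambda$, by Lemma 3.8(c). By compactness, the gap is bounded away from zero on $Q$. We can therefore choose $N_1,\dots,N_k$ in turn so that, for some $\xi>0$,
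$$W_i\ge W_{i-1}+\lambda+\xi\quad\text{on }Q,\qquad i=1,\dots,k.\tag{4}$$

Keep these lengths fixed. Take a member of $\mathcal M$ as in Definition 3.9(3), and let $\delta\to0$. We claim that each $Y_i$ has an alarm event of probability in $(0,\delta]$ such that, uniformly on $Q$,
$$|\ell(Y_i)|\ge\frac1\delta-\sum_{j=1}^iW_j\ \text{ on the alarm},\qquad|\ell(Y_i)|\le W_i+o(1)\ \text{ off it}.$$
This holds for $i=0$. Suppose that it holds for $i-1$ and that $\delta$ is small. Off the alarm of $Y_{i-1}$, agent $o_i$ copies $w_i$, by (4). On that alarm, she follows the sign of $\ell(Y_{i-1})$.

Let the new alarm be $\{o_i\ne w_i\}$. It occurs exactly when the old alarm occurs and points against $w_i$. By independence, it has positive probability, and the lower bound on the log odds drops by at most $W_i$. The event $\{w_i=o_i=1\}$ differs from $\{w_i=1\}$ by probability at most $\delta$, while $\Pr[w_i=1\mid\theta]$ is bounded below on $Q$. Its log odds are therefore $W_i+o(1)$. Symmetry completes the induction.

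Finally, $W_k\le(1+2m)\lambda$ because $f_H<2$. This gives the level $2m+2$. ∎

### 3.5 Picking the Parameters

*Proof of Theorem 3.1.* Divide $[\frac12,1]$ into closed intervals of equal length $d<d_0/2$, and keep those that meet $A$. For each kept interval $[a,b]$, the set $B$ avoids $[a-d,b+d]$. Start with the family of generators and apply Lemma 3.11 up to twice:

1. if $a-d>\frac12$, with $H=\mathsf V$, $t_0=f_{\mathsf V}(a-d)$ and $t_1=f_{\mathsf V}(a)$;
2. if $b+d<1$, with $H=\mathsf K$, $t_0=f_{\mathsf K}(b+d)$ and $t_1=f_{\mathsf K}(b)$.

By Lemma 3.7, the resulting family rings on $[a,b]\cap(\frac12,1)$ and is mute at every point of $B$. These finitely many families do not depend on $n$.

Given $n$, choose $\delta$ with $1/(1+e^{1/\delta})\le\frac1{2n}$. From each family take a member as in Definition 3.9(3), for $Q=[a,b]\cap[\frac12+\frac1n,1-\frac1n]$. Let $M$ be their disjoint union, and let $h$ be the output of $\operatorname{Acc}(M,N)$.

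Under the standard ordering, the outputs of $M$ have reach at least $1/\delta$ throughout $A\cap[\frac12+\frac1n,1-\frac1n]$. By Lemma 3.8(b), a single large $N$ gives $\operatorname{err}(h)\le\frac1n$ on that set. Form $G_n$ by adding an *audience* of $n\,|\operatorname{Acc}(M,N)|$ agents whose only in-neighbor is $h$. Let $\sigma_n$ be the standard ordering followed by the audience. Its learning rate is at least $\frac n{n+1}(1-\frac1n)\ge1-\frac2n$, which proves part 1.

Now let $p\in B$. By muteness, the outputs of $M$ have reach at most a constant $R$, for all $n$ and all orderings. Lemma 3.8(a) gives $S(h)\le R+\lambda$, so each audience member has strength at most $R+2\lambda$. The audience is at least half of the graph, and hence
$$\mathcal L^*(G_n,p,\mu^B)\le1-\frac1{2(1+e^{R+2\lambda})}.$$

It remains to bound the width. For this purpose, count the outputs of a gadget as still to be observed. A disjoint union has width at most the sum of the widths, and an accumulator adds at most 1. A generator has width at most 5. During a filter stage, at most three actions from outside its accumulator are needed. None of these bounds involves $N$, $J$, $T$ or the $N_i$, so the width of $\sigma_n$ is bounded. If $B$ is empty, take $M$ to be a single generator, which gives width at most 6. ∎

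### 3.6 Generalization to Closed Sets

If failure is required only along a subsequence, and the width may grow, no space is needed between $A$ and $B$.

**Corollary 3.12.** *For every nonempty relatively closed $F\subseteq(\frac12,1)$, some sequence of graphs learns at $p$ under $\mu^B$ if and only if $p\in F$.*

*Proof.* Apply Theorem 3.1 to $A=F$ and $B_j=\{p:\operatorname{dist}(p,F)\ge1/j\}$, obtaining graphs $G_n^j$. Let $j(n)$ take every positive integer value infinitely often, and consider the sequence $G_n^{j(n)}$. It learns on $F$ by part 1. Every $p\notin F$ lies in some $B_j$, and part 2 bounds the optimal rate away from 1 along the indices with $j(n)=j$. ∎

## 4 Comparison with Majority Dynamics

We now keep the signals fixed and change the rule.

**Theorem 4.1.** *There are directed graphs $G_n$ of in-degree at most 2, and orderings $\sigma_n$ of width 2, such that for every $p\in(\frac12,1)$,*
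$$\mathcal L(G_n,p,\sigma_n,\mu^M)\to1\qquad\text{and}\qquad\mathcal L^*(G_n,p,\mu^B)\le\frac{p^3}{p^3+(1-p)^3}.$$

### 4.1 Adapted Graph Construction

The following graph makes majority voters carry out a run test in the manner of [7].

**Definition 4.2 (Chain of fans).** A *fan* with hub $h$ is a path $v_1\to\dots\to v_T$ of new agents, with an edge from $h$ to every $v_t$. A *chain of $L$ fans* starts at an agent $h_0$. Its $j$th fan has hub $h_{j-1}$, and the last agent of that fan is $h_j$. Each member of its *audience* has in-neighbors $h_{L-1}$ and $h_L$. The standard ordering takes $h_0$, the fans in turn along their paths, and then the audience.

The agent $h_0$ may be the output of any gadget.

**Lemma 4.3 (Fan learning rates).**

(a) *Under $\mu^M$ and the standard ordering, $\Pr[h_j\ne\theta]\le(1-p^T)^j+\left(\frac{1-p}p\right)^T$.*

(b) *Under $\mu^B$ and any ordering, every agent in the fans or the audience has strength at most $\max\{S(h_0),3\lambda\}$.*

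*Proof.* (a) In a fan, $v_1$ announces her signal. A later $v_t$ contradicts the hub exactly when both $v_{t-1}$ and her own signal do. So $v_T$ contradicts the hub exactly when all $T$ signals do. Writing $\varepsilon_j=\Pr[h_j\ne\theta]$, we get
$$\varepsilon_j=(1-p^T)\varepsilon_{j-1}+(1-p)^T(1-\varepsilon_{j-1})\le(1-p^T)\varepsilon_{j-1}+(1-p)^T.$$
Iterating gives the bound.

(b) An audience member has the same in-neighbors as an additional last agent of the final fan. It therefore suffices to prove $S(v_t)\le\max\{S(h),3\lambda\}$ in a single fan of any length.

Let $i\le t$ be minimal such that each of $v_{i+1},\dots,v_t$ observes her predecessor on the path. The agents $v_i,\dots,v_t$ announce in this order, so those who observe $h$ form a final segment $v_j,\dots,v_t$. By Lemma 3.6(d), the others have strength $\lambda$, and they are independent of $h$ given $\theta$. If the segment is empty, we are done.

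If $S(h)>2\lambda$, then $v_j$ copies $h$. Each later agent of the segment sees two identical actions and copies them, so $S(v_t)=S(h)$.

If $S(h)\le2\lambda$, the tuple observed by $v_j$ has reach at most $3\lambda$. We now use the usual cascade argument (compare [6, Proposition 1]). If $v$ observes exactly the tuple $Y$, then
$$R(Y,v)\le\max\{R(Y),2\lambda\}.$$
Indeed, her action is determined by $Y$ when $|\ell(Y)|>\lambda$, and otherwise it changes the log odds by at most $\lambda$. For $j\le s<t$, agent $v_{s+1}$ observes exactly $(h,v_s)$. Induction gives $R(h,v_t)\le3\lambda$, and so $S(v_t)\le3\lambda$. ∎

*Proof of Theorem 4.1.* Let $h_0$ have no in-neighbors. Take $T=n$, $L=4^n$, and an audience $n$ times as large as the rest of the graph. Since $p^T\ge2^{-n}$, Lemma 4.3(a) shows that $h_{L-1}$ and $h_L$ are both right with probability $1-o(1)$. In that event the whole audience is right. Under $\mu^B$, every strength is at most $3\lambda$, which is the stated bound. ∎

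**Corollary 4.4.** *The graphs in Theorem 3.1 can be chosen to learn under $\mu^M$ at no $p$. They can also be chosen to learn under $\mu^M$ at every $p$, with the same orderings $\sigma_n$ as the Bayesian agents.*

*Proof.* In Section 3.5, audience members have one in-neighbor, so under $\mu^M$ they announce their own signals. The optimal rate is then $p+o(1)$.

For the second claim, replace that audience by a chain of fans starting at $h_0=h$, with sizes as in the preceding proof. Majority voters learn by Lemma 4.3(a). Part 1 of Theorem 3.1 persists by Lemma 3.6(a), and part 2 by Lemma 4.3(b). ∎

## 5 When Better Agents Help

The effect in Theorem 3.1 cannot occur for majority voters, and both effects require cycles in the underlying undirected graph.

**Proposition 5.1.** *Let $\frac12<p\le p'<1$.*

(a) *For every $G$, we have $\mathcal L^*(G,p,\mu^M)\le\mathcal L^*(G,p',\mu^M)$.*

(b) *If the underlying simple undirected graph of $G$ is a forest, then $\mathcal L^*(G,p,\mu)\le\mathcal L^*(G,p',\mu^B)$ for both $\mu\in\{\mu^M,\mu^B\}$.*

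*Proof.* Fix an ordering. We compare the accuracies agent by agent.

(a) Each majority action is a nondecreasing function of the signals. Given $\theta=1$, its probability of being 1 is therefore nondecreasing in $p$. The case $\theta=0$ is symmetric. In particular, all accuracies are at least their value $\frac12$ at $p=\frac12$.

(b) The actions observed by $v$ depend on signals and coins in different components of $G-v$. Her inputs are therefore independent given $\theta$, and each has the same accuracy in both states. By induction along the ordering, each is at least as accurate under $(p',\mu^B)$ as under $(p,\mu)$. By flipping her inputs independently with suitable probabilities, the Bayesian agent can reproduce their law under $(p,\mu)$, and then imitate her counterpart. Her optimal action does at least as well. ∎

## 6 Conclusion

Control of the ordering does not protect a network against improvements to its members. Rationality can cost almost the whole distance between learning and guessing, and increasing the signal accuracy can switch learning off and on any number of times. Consequently, no condition on the directed graph alone characterizes Bayesian truth learning for all $p$ at once, even at bounded width. Simulations with majority vote, which are often used in place of Bayesian inference, give in general neither an upper nor a lower bound on the optimal Bayesian rate.

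### Future Work

The gap in Theorem 3.1(2) is a very small constant, and our bound on it deteriorates as $A$ and $B$ approach each other. We do not know whether this is necessary. Our constructions also use two features of the model in [16]: edges are directed, and Bayesian ties are broken by a fair coin. It remains open whether Theorem 3.1 holds for undirected graphs, or when ties follow the private signal. Finally, can a sequence of graphs learn under majority vote at some accuracies but not at all of them?

## A Learning Rates of the Small Gadgets

*Proof of Lemma 3.7.* In both $\mathsf V$ and $\mathsf K$, an output who is not last has strength $\lambda$, by Lemma 3.6(d). Suppose that she is last, and put $\rho=e^\lambda$.

In $\mathsf V$ she takes the majority of three independent signals, with accuracy $3p^2-2p^3$. Her strength is $2\lambda-g_{\mathsf V}(\lambda)$, where
$$g_{\mathsf V}(\lambda)=\log\frac{3\rho+1}{\rho+3}.$$

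In $\mathsf K$, the first two agents are both right with probability $p(1+p)/2$, and both wrong with probability $(1-p)(2-p)/2$. The ratio exceeds $\rho$, so the output follows an agreement. Each kind of disagreement has probability $p(1-p)/2$ in both states, so after a disagreement she follows her signal. Her accuracy is $\frac p2+\frac32p^2-p^3$, the polynomial denoted $p'$ in [16]. Her strength is $\lambda+g_{\mathsf K}(\lambda)$, where
$$g_{\mathsf K}(\lambda)=\log\frac{2\rho^2+5\rho+1}{\rho^2+5\rho+2}.$$

Both functions vanish at $\lambda=0$. Put $t=\rho+1/\rho$, which increases from 2 as $\lambda$ increases from 0. Then
$$g_{\mathsf V}'(\lambda)=\frac8{3t+10},\qquad g_{\mathsf K}'(\lambda)=\frac{5t+6}{2t^2+15t+26}.$$
Both expressions are positive, at most $\frac12$, and strictly decreasing for $t\ge2$. For the second, the derivative in $t$ has numerator $40-24t-10t^2<0$. Each $g$ is thus strictly concave, so $g(\lambda)/\lambda$ is strictly decreasing, with values in $(0,\frac12)$. The lemma follows from $f_{\mathsf V}=2-g_{\mathsf V}/\lambda$ and $f_{\mathsf K}=1+g_{\mathsf K}/\lambda$. ∎

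## B Full Proof of Lemma 3.10

Write $s_t$ for the signal of $x_t$. Let $\omega=+$ if $z$ is right and $\omega=-$ otherwise. Then $\omega$ is independent of $\theta$. Under every ordering, $x_1$, $x_2$ and $z$ are independent given $\theta$. By Lemma 3.8(a), $x_1$ and $x_2$ have error at least $\eta=1/(1+e^{4\lambda})$.

### B.1 The Standard Ordering

Fix a compact $Q\subset(\frac12,1)$. Choose $N$ so that the common strength $W$ of $x_1$ and $x_2$ lies in $(3\lambda,4\lambda)$ on $Q$.

By Lemma 3.6(d), we may regard $u_t$ as a copy of $z$ with probability $2^{-J}$, and as a fresh signal otherwise. Given $(\theta,\omega)$, the $u_t$ are independent and right with probability $r_\omega$, where
$$r_-=(1-2^{-J})p,\qquad r_+=r_-+2^{-J}.$$
Put $\kappa_\omega=\log\frac{r_\omega}{1-r_\omega}$. Choose $J$ so large that, on $Q$,
$$\frac\lambda2<\kappa_-<\kappa_+<2\lambda,\qquad1+\frac{3\cdot2^{-J}}{\eta^2}\le e^{\lambda/2}.\tag{5}$$

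**Lemma B.1.** *Let $p\in Q$ and $t\ge3$.*

(a) *If $x_{t-2}=x_{t-1}$, then $x_t$ repeats their action.*

(b) *If $x_1\ne x_2$, then $x_3=s_3$.*

(c) *If $t\ge4$ and $x_{t-2}\ne x_{t-1}$, then $x_t\ne x_{t-1}$ exactly when $s_t=u_t\ne x_{t-1}$.*

*In (b) and (c), the posterior log odds of agent $x_t$ are nonzero and at most $5\lambda$ in absolute value.*

*Proof.* All the $x_t$ have strength at least $W$. By Lemma 3.6(c), an agreement carries log odds at least $W>3\lambda$. Given $\theta$ and the agreement, $u_t$ is right with probability in $[r_-,r_+]$, so it shifts the log odds by at most $\kappa_+<2\lambda$. The signal shifts them by $\lambda$. This proves (a). In (b), the log odds of $x_1$ and $x_2$ cancel.

We prove (c) by induction. By (a), a disagreement means that $x_1,\dots,x_{t-1}$ alternate. By symmetry, assume that the odd-indexed actions are 0. By the induction hypothesis, the observed pair is then equivalent to the event
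$$x_1=0,\quad x_2=1,\quad s_3=0,\quad s_i=u_i=\mathbf 1[i\text{ is even}]\quad(4\le i<t).$$
Given $(\theta,\omega)$, the first two conditions have a probability that depends on neither variable. Each complete pair of indices $(4,5),(6,7),\dots$ contributes the factor
$$p(1-p)\,r_\omega(1-r_\omega),\tag{6}$$
which does not depend on $\theta$. After any number of complete pairs, $\theta$ and $\omega$ are therefore still independent, and $\theta$ has log odds $-\lambda$.

If $t$ is even, all pairs are complete. The log odds of agent $x_t$ are $-\lambda\pm\lambda\pm\kappa$ for some $\kappa\in[\kappa_-,\kappa_+]$, with signs given by $s_t$ and $u_t$. Since $0<\kappa<2\lambda$, they are positive if $s_t=u_t=1$ and negative otherwise.

If $t$ is odd, she also knows that $s_{t-1}=u_{t-1}=1$. The signal $s_{t-1}$ cancels the term $-\lambda$. The pair $(u_{t-1},u_t)$ contributes 0 if $u_t=0$. If $u_t=1$, it contributes
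$$\log\frac{\mathbb E[r_\omega^2]}{\mathbb E[(1-r_\omega)^2]}\in[2\kappa_-,2\kappa_+]\subset(\lambda,4\lambda),$$
where the expectations use the posterior of $\omega$ after the complete pairs. Adding $\pm\lambda$ for $s_t$, the total is negative if $s_t=u_t=0$ and positive otherwise. In all cases its absolute value is at most $5\lambda$. ∎

**Disagreement at the end.** By (6), for every $0\le i\le T$,
$$0<\Pr[x_{2i+2}\ne x_{2i+3}\mid\theta,z]\le16^{-i}.\tag{7}$$
Given either disagreeing value of $(x_{\tau-1},x_\tau)$, the state $\theta$ has log odds $\pm\lambda$. Independently of $\theta$, the log odds that $z$ is wrong are $T\log\nu-\lambda$, where
$$\nu=\frac{r_-(1-r_-)}{r_+(1-r_+)}>1.$$
Hence $|\ell(x_{\tau-1},x_\tau,z)|\ge T\log\nu-2\lambda$ on a disagreement. This tends to infinity with $T$, uniformly on $Q$.

**Agreement at the end.** Let $E=\{x_{\tau-1}=x_\tau=1\}$. Partition $E$ according to the first $t$ with $x_{t-1}=x_t$. The part with $t=2$ has log odds $2W<8\lambda$. The part with a given $t\ge3$ is the event $\{x_{t-2}=0,\ x_{t-1}=x_t=1\}$. It is a union of input values of $x_t$, each with log odds in $(0,5\lambda]$. So $E$ has log odds in $(0,8\lambda)$.

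It remains to account for $z$. Fix $\theta$, and run the generator with $z=0$ and with $z=1$, sharing all other randomness. The two values of $u_t$ differ with probability $2^{-J}$, independently of the earlier $x_i$. The two sequences $(x_i)$ can first differ at index $t$ only if this happens and $x_{t-2}\ne x_{t-1}$. By (7) and Lemma B.1(a),
$$\bigl|\Pr[E\mid\theta,z=0]-\Pr[E\mid\theta,z=1]\bigr|\le2^{-J}\cdot2\sum_{i\ge0}16^{-i}<3\cdot2^{-J}.$$
Both probabilities are at least $\Pr[x_1=x_2=1\mid\theta]\ge\eta^2$. By (5), each is within a factor $e^{\lambda/2}$ of $\Pr[E\mid\theta]$. Since $\Pr[E,z\mid\theta]=\Pr[z\mid\theta]\Pr[E\mid\theta,z]$, we obtain
$$|\ell(1,1,z)|\le8\lambda+\lambda+\lambda=10\lambda.$$
The values $(0,0,z)$ are symmetric.

For large $T$, the alarm at level 10 is therefore exactly $\{x_{\tau-1}\ne x_\tau\}$. It has probability in $(0,\delta]$, and its log odds are at least $1/\delta$ in absolute value. So the generators ring on $(\frac12,1)$ at level 10.

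### B.2 Arbitrary Orderings

Fix $p$, any generator and any ordering. All constants below depend only on $p$. Put $\gamma=(1-p)^2/4$.

For $t\ge3$, let $Z_t$ consist of $s_t$, the coin of $x_t$, and $u_t$ if $t\ge4$. The *parents* of $x_t$ are those of $x_{t-2},x_{t-1}$ whom she observes. Her action is a function of her parents and $Z_t$. We may therefore reveal the $x_t$ in index order, whatever the order of the announcements.

By Lemma 3.6(d), all agents on the path from $z$ to $u_t$ have strength $\lambda$. Thus $u_t$ announces a given value whenever her signal and coin both equal it. Consequently,
$$\text{given }\theta,z,x_1,x_2,Z_3,\dots,Z_{t-1},\text{ each value of }Z_t\text{ has probability at least }\gamma.\tag{8}$$

The event that all parents of $x_t$ announce 1 has nonnegative log odds, by Lemma 3.6. The posterior given this event is an average of the posteriors that $x_t$ can hold on it. So some value of $Z_t$ makes her announce 1. By symmetry and (8),
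$$\text{whenever }x_{t-2}=x_{t-1},\ x_t\text{ repeats this action with conditional probability at least }\gamma.\tag{9}$$

Call $t\ge3$ *conforming* if $x_t=1$ for every value of $Z_t$ when all her parents announce 1. By symmetry, the same then holds for 0, and she has at least one parent. Let $D_t$ be the probability that $x_{t-1}$ and $x_t$ are both wrong, so that $D_2\ge\eta^2$. There are three kinds of index.

1. *Conforming.* Then $D_t\ge D_{t-1}$.
2. *Nonconforming with two parents.* For some value of her other inputs, the posterior of $x_t$ does not favor her parents' agreement. By (8) and Lemma 3.6(c), $D_{t-1}\ge\gamma\Pr[\text{both parents right}]\ge\gamma(2p-1)$. By (9), $D_t\ge\gamma^2(2p-1)$.
3. *Nonconforming with at most one parent.* Both actions are possible whatever the parent announces, so each has conditional probability at least $\gamma$. Hence $\operatorname{err}(x_t)\ge\gamma$ and $D_t\ge\gamma\operatorname{err}(x_{t-1})$.

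**Lemma B.2.** *Let $\varepsilon_0=\min\{\eta^2,\ \gamma^2(2p-1),\ \gamma^3/2\}$. Then $\operatorname{err}(x_t)\ge\varepsilon_0$ for all $t$, and $D_t\ge\gamma\varepsilon_0$ for all $t\ge2$.*

*Proof.* We use induction on $t$. The cases $t\le2$ are clear. Let $j\le t$ be the last nonconforming index, or $j=2$ if there is none. Then $\operatorname{err}(x_t)\ge D_t\ge D_j$. This settles the claim if $j=2$ or if $j$ is of the second kind.

Suppose that $j$ is of the third kind, and put $\varepsilon=\operatorname{err}(x_{j-1})\ge\varepsilon_0$. Then $D_t\ge\gamma\varepsilon\ge\gamma\varepsilon_0$. If $\varepsilon\ge\gamma^2/2$, we also get $\operatorname{err}(x_t)\ge\gamma^3/2\ge\varepsilon_0$.

If $\varepsilon<\gamma^2/2$, we show by induction on $i$ that each $x_i$ with $j<i\le t$ either always equals $x_{j-1}$ or always equals $x_j$. If all her parents are copies of the same one of these agents, this holds because $i$ is conforming. Otherwise she knows $x_{j-1}$, $x_j$ and part of $Z_i$. Given $\theta$ and $x_{j-1}$, each value of $(x_j,Z_i)$ has probability at least $\gamma^2$. Her odds that $x_{j-1}$ is right are thus at least $\gamma^2(1-\varepsilon)/\varepsilon>1$, and she copies $x_{j-1}$.

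It follows that $\operatorname{err}(x_t)\ge\min\{\varepsilon,\gamma\}\ge\varepsilon_0$. ∎

**Lemma B.3.** *There is a constant $c_1>0$ such that $\Pr[x_{\tau-1}=x_\tau\mid\omega]\ge c_1$ for both values of $\omega$.*

*Proof.* Let $\pi_t(\omega)=\Pr[x_{t-1}=x_t\mid\omega]$, so that $\pi_2(\omega)\ge p^2\ge\gamma$. Call $t\ge3$ *merging* if $\Pr[x_{t-2}\ne x_{t-1}=x_t]>0$. At a merging index, symmetry, (8) and (9) show that agreement follows every value of the previous pair with conditional probability at least $\gamma$. So $\pi_t(\omega)\ge\gamma$.

At any other index, disagreement persists. Then $\pi_t(\omega)=\pi_{t-1}(\omega)$ if $t$ is conforming, and otherwise
$$\gamma\,\pi_{t-1}(\omega)\le\pi_t(\omega)\le(1-\gamma)\,\pi_{t-1}(\omega).$$
Let $k$ count the nonconforming indices after the last merging index, or after 2 if there is none. By Lemma 3.6(c),
$$2p-1\le\Pr[x_{\tau-1}=x_\tau]\le(1-\gamma)^k.$$
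Thus $k$ is bounded in terms of $p$, and $\pi_\tau(\omega)\ge\gamma^{k+1}$. ∎

We can now prove tameness. Form a $2\times2$ table of joint probabilities. Its rows are the events that $x_{\tau-1},x_\tau$ are both right and that they are both wrong. Its columns are the two values of $\omega$. By Lemmas 3.6(c), B.2 and B.3, every row and column has sum at least
$$c=\min\{2p-1,\ \gamma\varepsilon_0,\ (1-p)c_1\}.$$
Entries on different diagonals share a row or a column, so they cannot both be less than $c/2$. Hence one diagonal has both entries at least $c/2$.

By symmetry, these two entries are $\Pr[Y=y\mid\theta=1]$ and $\Pr[Y=y\mid\theta=0]$, where $Y=(x_{\tau-1},x_\tau,z)$ and $y$ is either $(1,1,1)$ or $(1,1,0)$. Therefore $\operatorname{err}(Y)\ge c/4$ for every generator and every ordering. This completes the proof of Lemma 3.10. ∎
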